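# When to Match under Volatile Demand: A Logarithmic Guarantee for Cost Balancing in Dispatch and Matchmaking

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Cost balancing is 2-competitive when matching costs depend only on queue lengths and fall as queues grow (Liu, Zhang and Zhang 2026). In applications, costs depend on who is waiting, and adversarial attributes rule out a constant guarantee. We ask what can be guaranteed when attributes are random but the volume of demand is unpredictable.

**Methodology/results:** Agents with i.i.d. attributes arrive by a Poisson process. Its rate is unknown and varies arbitrarily, subject to a peak-to-trough ratio Γ. We analyze the rule that clears a group once its members' waiting costs cover its clearing cost.

- In dispatch markets, with any monotone clearing cost and concave waiting costs, its expected cost is O(1 + log Γ) times that of a clairvoyant.
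- In k-player matchmaking on any metric space, with diameter costs and a common linear waiting cost, the factor is O(k²(1 + log Γ)).

In the worst case, every policy loses Ω(log Γ / log log Γ) in two-player matchmaking, even if it knows the rate. Every forecast-free policy loses at least (log Γ)^{1/2−o(1)} in dispatch. If each attribute has its own rate profile, the best forecast-free guarantee for dispatch becomes polynomial in Γ.

**Managerial implications:** In these markets, one untuned rule withstands swings in total volume, however abrupt or frequent, at a loss that grows only logarithmically with their size. Swings in the mix of demand can be far more harmful.

## 1. Introduction

A delivery platform holds orders to build better routes, and a game server holds players to find closer opponents. How long they should wait depends on how much demand is about to arrive, which is often the thing they know least well.

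Liu, Zhang and Zhang (2026) propose a forecast-free answer: match when accumulated waiting cost reaches matching cost. They prove a factor of 2 in a model that represents the market by its queue lengths. They also show that no deterministic policy has a bounded ratio when an adversary chooses the attributes. Their experiments lie between these two models, because costs there depend on skills or locations that nobody chooses adversarially. The experiments are not covered by their theorem.

We study this intermediate model. Attributes are drawn independently from an unknown distribution, and an adversary chooses the arrival rate as a function of time. The benchmark knows every arrival time and every attribute. We measure volatility by the ratio Γ between the highest and lowest rates.

A direct comparison with a stationary market suggests a loss proportional to Γ. We show that cost balancing loses only a logarithm, and that in matchmaking no policy can do much better.

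### Our Contributions

1. We prove an O(1 + log Γ) guarantee for every monotone clearing cost with concave waiting costs. Examples include capacitated routing with ample vehicles, joint replenishment, and set cover. The bound does not depend on the number of agents, the horizon, or how often the rate changes.

2. We prove an O(k²(1 + log Γ)) guarantee for metric k-player matchmaking with a common linear waiting cost. For two players on a line, we prove a lower bound of Ω(log Γ / log log Γ) for all policies.

3. We prove a lower bound of (log Γ)^{1/2−o(1)} for forecast-free policies in dispatch markets, so no constant guarantee exists there either.

4. We show that the logarithm depends on a stable attribute mix. When every attribute has its own rate profile, cost balancing is O(Γ)-competitive, and every forecast-free policy loses Ω(Γ^{1/9}) in some dispatch market.

The results do not cover markets in which every match must contain an agent from each of several sides.

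Section 2 reviews related work, and Section 3 states the model and main theorem. Section 4 develops the exchange argument behind it. Section 5 completes the proof and states the lower bounds. Section 6 treats a changing mix, and Section 7 concludes. The lower bounds are proved in the appendix.

## 2. Literature Review

### 2.1 Adversarial Arrivals

Emek, Kutten and Wattenhofer (2016) introduced metric matching with delays. For n requests, Ashlagi et al. (2017) proved a lower bound of Ω(log n / log log n). Ahmadian et al. (2026) achieve O(log n) for pairs and O(k² log n) for k-player groups with diameter costs. Carrasco et al. (2018) give logarithmic upper and lower bounds for general set aggregation. These bounds grow with the number of requests. Ours depend on volatility instead.

### 2.2 Stochastic Arrivals

The closest work is by Mari, Pawłowski, Ren and Sankowski, who assume stationary Poisson arrivals. They obtain constant asymptotic ratios for pair matching on finite metrics (2022) and for aggregation on trees with known rates (2024). Cohen (2026) treats fixed-size clustering with i.i.d. arrivals. Lu, Ren and Liu (2026) treat coverage costs with known rates, and Kanoria (2026) treats stationary two-sided matching on the line.

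Our subject is the dependence on non-stationarity. We know of no earlier logarithmic upper bound in Γ for these problems, and of no earlier unbounded lower bound for Poisson arrivals with i.i.d. attributes.

### 2.3 Simple Rules and Their Analysis

The rule we study is not new. It is the acknowledgment rule of Dooly, Goldman and Scott (2001) applied to every group. For pairs, it is the Greedy rule of Mari et al. (2022).

Our analysis borrows several ideas:

- Certificates are a form of dual fitting (Jain et al. 2003).
- The exchange lemma replaces one agent at a time, as in Lindeberg's method and the proof of the contraction principle in Ledoux and Talagrand (1991).
- Random grids and stopping generations are standard in harmonic analysis.
- Dufay and Wattenhofer (2026) charge greedy matching to a spanning tree, at a loss logarithmic in n.
- Our matchmaking lower bound adapts the multiscale parity idea of Ashlagi et al. (2017). The construction for a changing mix is in the spirit of the recursive lower bounds of Touitou (2021).

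## 3. Model, Algorithm, and Main Results

### 3.1 The Attribute-Based Market

Agents arrive on $[0,T]$ by a Poisson process with a deterministic measurable rate $\lambda$ satisfying
$$0<\sup_t\lambda(t)\le\Gamma\inf_t\lambda(t)<\infty. \tag{1}$$
Their attributes are i.i.d. with law $\nu$ and independent of the arrival times. Agent $i$ arrives at time $t_i$. Its attribute determines a waiting cost function $w_i$, which is continuous, nondecreasing and concave, with $w_i(0)=0$.

At any time, the platform may clear a nonempty group $S$ of waiting agents. This costs $F(S)\in[0,\infty]$, a measurable function of their attributes. Let $D_i$ be the time agent $i$ waits until it is cleared or the horizon ends. A policy $\pi$ pays
$$J^\pi=\sum_{S\text{ cleared}}F(S)+\sum_i w_i(D_i).$$
Let $J^{OPT}$ be the minimum cost in hindsight. We consider two kinds of market.

**Definition 1.**

- A *dispatch market* has $F(S')\le F(S)$ whenever $\emptyset\ne S'\subseteq S$.
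- A *$k$-player matchmaking market*, for $k\ge2$, has attributes in a metric space and $w_i(a)=a$. The cost $F(S)$ is the diameter of $S$ if $|S|=k$, and is infinite otherwise.

The length of a shortest tour from a depot, set to infinity above vehicle capacity, defines a dispatch market. Pairing players at a cost proportional to their skill gap, as in the gaming experiment of Liu et al. (2026), defines a matchmaking market.

A policy is *forecast-free* if it is told neither the rate function nor $T$. It may randomize, know the cost functions and Γ, and observe past rates.

### 3.2 The Group Cost-Balancing Algorithm

Liu et al. keep one waiting-cost account for the whole pool. With heterogeneous agents, we keep one for each agent.

**Algorithm GCB.** Whenever the current time $u$ and a nonempty group $S$ of waiting agents satisfy
$$\sum_{i\in S}w_i(u-t_i)\ge F(S),$$
clear $S$. Break ties arbitrarily, and repeat until no such group remains.

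The rule uses none of $\lambda$, $\nu$, $T$ or Γ.

### 3.3 Main Result

**Theorem 1.** *There is an absolute constant $C$ such that, for every attribute law and every rate satisfying (1):*

*(a) in every dispatch market,* $\ \mathbb E J^{GCB}\le C(1+\ln\Gamma)\,\mathbb E J^{OPT}$;

*(b) in every $k$-player matchmaking market,* $\ \mathbb E J^{GCB}\le 4Ck^2(1+\ln\Gamma)\,\mathbb E J^{OPT}$.

The bounds hold for every horizon, with no additive term. The proof gives $C\le10^5$, which we have not tried to optimize.

**Remark 1.** Part (a) is proved conditionally on the attributes. It therefore holds for any fixed population whose arrival times are i.i.d. with a density satisfying (1).

**Remark 2.** If every agent must be cleared by time $T$, the ratio in part (a) increases by at most one. Clear the leftover agents by their cheapest partition. Restricting the optimal groups to these agents shows that this costs at most the optimum.

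## 4. The Exchange Principle

Throughout this section, we condition on the number $n$ of agents and on their attributes. With agents labeled in random order, $t_1,\dots,t_n$ are independent with density $p=\lambda/\int\lambda$. Write $p_{\min}$ and $p_{\max}$ for its infimum and supremum.

### 4.1 Certificates

Let $\mathcal C$ be the set of vectors $a\in\mathbb R_+^n$ such that
$$\sum_{i\in S}w_i(a_i)\le F(S)\quad\text{for every nonempty }S\subseteq\{i:a_i>0\}.$$
If $a\in\mathcal C$ and $0\le a'\le a$, then $a'\in\mathcal C$.

**Lemma 1.** *Under GCB, $J^{GCB}\le2\sum_iw_i(D_i)$. At every time $u$, the age vector with entries $(u-t_i)\mathbf 1\{t_i\le u<t_i+D_i\}$ lies in $\mathcal C$.*

*Proof.* Each cleared group costs at most its members' waiting costs, and the groups are disjoint. After the clearings at time $u$, no group of waiting agents meets the trigger. ∎

**Definition 2.** A *certificate* is a vector $r\in\mathbb R_+^n$ such that $t_i+r_i\le T$ for all $i$, and
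$$\big(r_i\mathbf 1\{|u-t_i|<r_i\}\big)_{i\le n}\in\mathcal C\quad\text{for every }u.$$
We call $(t_i-r_i,\,t_i+r_i)$ the *window* of agent $i$. Let $\Phi$ be the supremum of $\sum_iw_i(r_i)$ over all certificates.

Section 5 bounds $\mathbb E\Phi$ in terms of the clairvoyant cost. The harder task is to compare $\Phi$ with GCB. Lemma 1 gives an agent a large entry late in its wait, whereas a certificate needs that entry around its arrival.

We would therefore like to move each arrival later. The required shift depends on the whole sample, so the shifted arrivals need not have the original law. The next lemma gets around this dependence.

### 4.2 Exchanging One Agent at a Time

Let $\mathcal I$ be a countable set of slots. Each slot $I$ has two measurable sets of times, $A_I$ and $B_I$. Agent $i$ has a bounded value function $v_i:\mathcal I\to\mathbb R_+$.

An *assignment* is a partial map $\sigma$ from agents to slots, and its value is $\sum_iv_i(\sigma_i)$ over the assigned agents. Fix a nonempty family of *admissible* assignments that is closed under removing agents and does not depend on the arrival times.

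Let $V_A$ be the supremum of the value over admissible assignments with $t_i\in A_{\sigma_i}$ for every assigned $i$. Define $V_B$ in the same way.

**Lemma 2 (Exchange).** *Suppose the $t_i$ are independent and, for every $i$ and every $\mathcal A\subseteq\mathcal I$,*
$$\mathbb P\Big(t_i\in\bigcup_{I\in\mathcal A}A_I\Big)\le\kappa\,\mathbb P\Big(t_i\in\bigcup_{I\in\mathcal A}B_I\Big). \tag{2}$$
*Then $\mathbb EV_A\le(1+\kappa)\,\mathbb EV_B$.*

*Proof.* Define a hybrid optimum $V^{(m)}$ as follows. Agents $i\le m$ use the sets $B_I$ and the values $(1+\kappa)v_i$. The other agents use the sets $A_I$ and the values $v_i$. Then $V^{(0)}=V_A$ and $V^{(n)}=(1+\kappa)V_B$, so it suffices to show that $\mathbb EV^{(m-1)}\le\mathbb EV^{(m)}$.

Fix all arrival times except $t_m$. Let $z$ be the best hybrid value of the other agents when $m$ is unassigned. Let $z_I$ be their best value over admissible assignments with $\sigma_m=I$, ignoring the condition on $t_m$, with $z_I=-\infty$ if there are none. These numbers do not depend on $t_m$. Closure under removal gives $z_I\le z$.

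Put $\mathcal A=\{I:z_I+v_m(I)>z\}$, and define
$$g_A(t)=\sup\{v_m(I):I\in\mathcal A,\ t\in A_I\},\qquad g_B(t)=\sup\{v_m(I):I\in\mathcal A,\ t\in B_I\},$$
where an empty supremum is zero.

Only slots in $\mathcal A$ can raise $V^{(m-1)}$ above $z$, so
$$V^{(m-1)}\le z+g_A(t_m).$$
Every $I\in\mathcal A$ satisfies $z_I+(1+\kappa)v_m(I)\ge z+\kappa v_m(I)$, so
$$V^{(m)}\ge z+\kappa g_B(t_m).$$
Applying (2) to $\{I\in\mathcal A:v_m(I)>x\}$ gives $\mathbb P(g_A(t_m)>x)\le\kappa\,\mathbb P(g_B(t_m)>x)$. Integrating over $x>0$ completes the proof. ∎

### 4.3 From Waiting Costs to Certificates

Lemma 2 lets us move arrivals later wherever demand continues at a comparable rate. It does not apply just before a sharp drop, and drops can occur at every time scale.

We pay one certificate for each of the first O(1 + log Γ) generations of nested drops. The remaining drops occupy so little time that many copies of them fit into the horizon, and we move their agents into those copies.

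**Proposition 1.** *Let $G=\lceil123\ln(4\Gamma^{3/2})\rceil$. Under GCB,*
$$\mathbb E\sum_iw_i(D_i)\le216\,(20+G)\,\mathbb E\Phi.$$

*Proof.* **Step 1: A random grid.** Draw $\omega$ uniformly from $[0,T)$, independently of everything else. Start with the two cells $[\omega-T,\omega)$ and $[\omega,\omega+T)$. Recursively split every cell $I$ into six equal cells $I^1,\dots,I^6$, from left to right. Write
$$\ell(I)=|I|/6,\qquad I^+=I^4\cup I^5\cup I^6.$$
Call $I$ *usable* if $I^+\subseteq[0,T]$.

For an agent with $D_i>0$, let $I_i$ be the cell containing $t_i$ whose length lies in $(D_i/6,D_i]$. The agent is *caught* if $t_i\in I_i^2$. This has probability $1/6$ over $\omega$. Concavity gives $w_i(\ell(I_i))\ge w_i(D_i)/36$, and hence
$$\sum_iw_i(D_i)\le216\ \mathbb E_\omega\sum_{i\text{ caught}}w_i(\ell(I_i)). \tag{3}$$

Now fix $\omega$. Take the usable cells as slots, with values $v_i(I)=w_i(\ell(I))$. Call $\sigma$ admissible if
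$$\big(\ell(\sigma_i)\mathbf 1\{u\in\sigma_i^+\}\big)_{i\le n}\in\mathcal C\quad\text{for every }u, \tag{4}$$
where unassigned agents have entry zero. This family is closed under removal and does not depend on the arrival times.

A caught agent is waiting throughout $I_i^+$, with age at least $\ell(I_i)$. Its cell is therefore usable. By Lemma 1, assigning every caught agent $i$ to $I_i$ is admissible.

Extend $p$ by the value $p_{\min}$ outside $[0,T]$, and let $\mu$ be the measure with this density. Call a cell *steady* if $\mu(I^5)\ge\mu(I)/12$, and a *drop* otherwise. The *generation* of a drop is the number of drops containing it, including itself. Drops of the same generation are disjoint.

We split the sum in (3) according to the type of $I_i$.

**Step 2: Steady cells.** Restrict the slots to usable steady cells, and set $A_I=I$ and $B_I=I^5$. The maximal members of any family of cells are disjoint and cover its union. Summing $\mu(I)\le12\mu(I^5)$ over them proves (2) with $\kappa=12$.

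Suppose $\sigma$ is admissible and $t_i\in\sigma_i^5$ for all assigned agents. Set $r_i=\ell(\sigma_i)$ for these agents and $r_i=0$ for the others. Each window lies in $\sigma_i^+$, so $r$ is a certificate by (4). Hence $V_B\le\Phi$.

Caught agents in steady cells contribute at most $V_A$. By Lemma 2, their expected contribution is at most $13\,\mathbb E\Phi$.

**Step 3: The first $G$ generations.** Fix $g\le G$. Set $r_i=\ell(I_i)$ for caught agents whose cell is a drop of generation $g$, and $r_i=0$ for the others. Each window lies inside $I_i$ and ends by time $T$.

These cells are disjoint. So all agents whose windows contain a given time share one cell $I$. Applying (4) at a point of $I^+$ shows that $r$ is a certificate.

Each generation therefore contributes at most $\Phi$, and the first $G$ contribute at most $G\Phi$.

**Step 4: Later generations occupy little time.** Let $h(I)=\sqrt{|I|\,\mu(I)}$. By Cauchy–Schwarz, the sum of $h$ over disjoint subcells of $I$ is at most $h(I)$.

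If $I$ is a drop, then $s=\mu(I^5)/\mu(I)<1/12$. Cauchy–Schwarz over the other five children gives
$$\frac{\sum_{j=1}^6h(I^j)}{h(I)}\le\sqrt{\frac s6}+\sqrt{\frac{5(1-s)}6}\le\frac{1+\sqrt{55}}{\sqrt{72}}=:\theta<e^{-1/123}.$$
The second inequality holds because the middle expression increases in $s$ on $[0,1/6]$.

Every drop of generation $g+1$ lies in a child of a drop of generation $g$. So the sum of $h$ over generation $g+1$ is at most $\theta$ times its sum over generation $g$. The sum over the first generation is at most $2T\sqrt{p_{\max}}$.

Since $h(I)\ge|I|\sqrt{p_{\min}}$, the drops of generation $G+1$ have total length at most
$$2T\sqrt\Gamma\,\theta^G\le\frac T{2\Gamma}\le\frac T{\lceil\Gamma\rceil}. \tag{5}$$

**Step 5: Relocating the later generations.** By (5), we can lay $\lceil\Gamma\rceil$ translated copies of every drop of generation $G+1$ end to end inside $[0,T]$.

Restrict the slots to usable drops of generation greater than $G$. Each such cell $I$ lies in a unique drop $Q$ of generation $G+1$. Let $A_I=I$, and let $B_I$ be the union of the images of $I^5$ in the copies of $Q$. Then
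$$\mathbb P(t_i\in B_I)\ge\Gamma p_{\min}|I|/6\ge\mathbb P(t_i\in I)/6.$$
Disjoint cells have disjoint sets $B_I$. Passing to maximal cells proves (2) with $\kappa=6$.

Suppose $\sigma$ is admissible and $t_i\in B_{\sigma_i}$ for all assigned agents. Set $r_i=\ell(\sigma_i)$ for these agents and $r_i=0$ for the others. The window of agent $i$ lies in the image of $\sigma_i^+$ in one copy.

The copies are disjoint, so all windows containing a time $u$ lie in the same copy. Applying (4) at the preimage of $u$ shows that $r$ is a certificate. Thus $V_B\le\Phi$. By Lemma 2, these cells contribute at most $7\,\mathbb E\Phi$ in expectation.

For each $\omega$, the three contributions total at most $(20+G)\,\mathbb E\Phi$. Substituting into (3) proves the proposition. ∎

## 5. Competitive Ratio Analysis

### 5.1 Proof of the Main Theorem

It remains to compare certificates with the clairvoyant.

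**Lemma 3.** *In a dispatch market, $\Phi\le J^{OPT}$ on every sample path.*

*Proof.* Fix a certificate $r$ and an optimal schedule. An agent that waits at least $r_i$ in this schedule pays at least $w_i(r_i)$.

Every other agent is cleared inside its window, because $t_i+r_i\le T$. Consider a group $S$ cleared at time $u$, and let $S'$ be its members whose windows contain $u$. If $S'$ is nonempty, then
$$\sum_{i\in S'}w_i(r_i)\le F(S')\le F(S).$$
Summing over agents and groups proves the claim. ∎

**Lemma 4.** *In a $k$-player matchmaking market with Poisson arrivals, $\mathbb E\Phi\le4k(k-1)\,\mathbb EJ^{OPT}$.*

*Proof.* View agent $i$ as a point $z_i=(x_i,t_i)$, where $x_i$ is its attribute. Use the distance
$$\delta\big((x,t),(y,s)\big)=\max\{d(x,y),|t-s|\}.$$
Let $V$ be the union of the real agents and an independent copy of the arrival process. Add a root, joined to each point $(x,t)$ by an edge of length $T-t$. Let $M$ be the length of a minimum spanning tree of $V$ and the root.

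*We first show that $\Phi\le2(k-1)M$.* Given a certificate $r$, let $\phi_i(z)=(r_i-\delta(z,z_i))^+$, and let $\phi_i$ vanish at the root. Along any edge, $\phi_i$ changes by at most the length of the edge. For root edges, this follows from $t_i+r_i\le T$.

At most $k-1$ of these functions are positive at any point $(x,u)$. Otherwise some $k$ agents would have windows containing $u$ and would satisfy $d(x_i,x)<r_i$. Their diameter would then be less than the sum of their $r_i$, contradicting Definition 2.

Along the tree path from $z_i$ to the root, $\phi_i$ falls from $r_i$ to zero. At most $2(k-1)$ of the functions change along any one edge. Hence $\sum_ir_i\le2(k-1)M$.

*We next show that $\mathbb EM\le2k\,\mathbb EJ^{OPT}$.* Consider the graph of edges of length at most $s$, and let $N(s)$ count its components that exclude the root. Kruskal's algorithm gives $M=\int_0^\infty N(s)\,ds$.

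Given $V$, each point is real independently with probability $1/2$. So, with probability at least $1/2$, the number of real agents in a given component is not a multiple of $k$.

When this happens in a component that excludes the root, the optimal schedule does one of two things. It may leave one of these agents unmatched, at cost $T-t_i>s$. Or it may match one of them with an agent outside the component, in which case that group's diameter plus waiting cost exceeds $s$.

Each group meets at most $k$ components. Integrating over $s$ gives $\mathbb EM/2\le k\,\mathbb EJ^{OPT}$. ∎

*Proof of Theorem 1.* We have $20+G\le192(1+\ln\Gamma)$. Lemma 1 and Proposition 1 therefore give
$$\mathbb EJ^{GCB}\le432\,(20+G)\,\mathbb E\Phi\le10^5(1+\ln\Gamma)\,\mathbb E\Phi.$$
This holds conditionally on the attributes, and hence also unconditionally. Lemma 3 gives part (a), and Lemma 4 gives part (b). ∎

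### 5.2 Near-Optimality of the Logarithm

In the queue-length model, a factor of 2 holds however volatile demand is. With i.i.d. attributes, no constant factor is possible.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $\Gamma$.*

*(a) There is a two-player matchmaking market on $[0,1]$, with a decreasing rate satisfying (1), in which every online policy $\pi$ has*
$$\mathbb EJ^\pi\ge c\,\frac{\ln\Gamma}{\ln\ln\Gamma}\,\mathbb EJ^{OPT}.$$
*The policy may randomize and may know $\lambda$, $\nu$ and $T$.*

*(b) There is a dispatch market with linear waiting costs and a known attribute law such that, for every forecast-free policy $\pi$, some horizon and rate satisfying (1) give*
$$\mathbb EJ^\pi\ge c\,\frac{\sqrt{\ln\Gamma}}{(\ln\ln\Gamma)^{3/2}}\,\mathbb EJ^{OPT}.$$

By part (a), the guarantee of GCB for two-player matchmaking is optimal up to a factor O(log log Γ). This remains true against policies that know the rate exactly.

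## 6. Beyond a Stable Mix: Attribute-Specific Rates

So far, the rates of all attributes have moved together. Now let agents with attribute $q$ arrive with Poisson intensity $\lambda(q,t)\,\nu(dq)\,dt$, of finite total mass. Assume that each function $\lambda(q,\cdot)$ satisfies (1).

**Theorem 3.** *With attribute-specific rates, the following hold.*

*(a) The ratio $\mathbb EJ^{GCB}/\mathbb EJ^{OPT}$ is $O(\Gamma)$ in dispatch markets and $O(k^2\Gamma)$ in $k$-player matchmaking markets.*

*(b) For all sufficiently large $\Gamma$, there is a dispatch market with capped linear waiting costs in which every forecast-free policy has ratio $\Omega(\Gamma^{1/9})$ for some choice of rates.*

*Proof of part (a).* Given the attributes, the arrival times are independent, and each has a density satisfying (1). Every usable cell therefore has $\mathbb P(t_i\in I)\le6\Gamma\,\mathbb P(t_i\in I^5)$.

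Apply Steps 1 and 2 of Proposition 1 to all usable cells, with $\kappa=6\Gamma$. This gives $\mathbb EJ^{GCB}\le432(1+6\Gamma)\,\mathbb E\Phi$. Lemmas 3 and 4 apply unchanged. ∎

Part (b) is proved in the appendix. It shows that bounded variation in each attribute's rate is not enough for the logarithm in Theorem 1(a).

## 7. Conclusion

Cost balancing has guarantees beyond the queue-length model. With Poisson arrivals and a stable attribute mix, its loss in dispatch and matchmaking markets is at most logarithmic in the peak-to-trough ratio. In two-player matchmaking this is nearly the best possible. If the mix can also move, a polynomial loss is unavoidable for forecast-free dispatch policies.

Three questions remain open. The first is the optimal exponent of log Γ for dispatch, which lies between 1/2 and 1. The second is the log log Γ gap for matchmaking. The third is whether a similar theorem holds when each match needs a scarce partner from another side of the market, such as a driver.

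## Appendix: Proofs of the Lower Bounds

### A.1 Proof of Theorem 2(a)

**The market.** Fix an integer $K\ge16$. For $0\le j\le K$, let
$$\tau_j=K^{-j-1},\qquad X_j=\{mK^{-j}:1\le m\le K^j\}.$$
Shift the time origin so that the horizon is $[\tau_K,\tau_0]$.

For each $1\le j\le K$ and $x\in X_j$, an independent source $(j,x)$ emits agents at location $x$ at rate $2\tau_j^2/t^3$. The rates are proportional, so attributes are i.i.d. The peak-to-trough ratio is $K^{3K}$. The expected number of arrivals from a level-$j$ source after time $t$ is at most $\tau_j^2/t^2$.

**The clairvoyant.** Let $R$ be the sum of the last arrival times of all sources, counting zero for an empty source. Then
$$\mathbb ER\le\sum_{j=1}^KK^j\int_0^\infty\min\{1,\tau_j^2/t^2\}\,dt=\sum_{j=1}^K2K^j\tau_j=2.$$

Pair consecutive arrivals within each source, at total waiting cost at most $R$. At most one agent per source remains. Sort these agents by location and pair neighbors. This costs at most $1$ in distance and at most $R$ in waiting. A final unpaired agent costs at most $\tau_0$. Thus $\mathbb EJ^{OPT}\le6$.

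**An online policy.** For $1\le j\le K$, consider phase $j$, the interval $[\tau_j,\tau_{j-1})$. Its *late part* is $[\tau_{j-1}/2,\tau_{j-1})$, which has length $K^{-j}/2$.

Fix $0<r<K^{-j}/2$. The balls $(x-r,x+r)$, for $x\in X_j$, are disjoint. In each ball, count the agents that are waiting when the phase starts or that arrive during it.

Source $(j,x)$ adds to this count a Poisson variable with mean $1-K^{-2}$, independent of the other contributions. The count is therefore odd with probability at least $2/5$.

Call a ball *good* if its count is odd and it receives no arrival in the late part. Sources of level less than $j$ affect at most $K^{j-1}$ balls. The expected number of late arrivals from the other sources is at most
$$\sum_{i\ge j}K^i\,\frac{4\tau_i^2}{\tau_{j-1}^2}\le8K^{j-2}.$$
So the expected number of good balls is at least $K^j(2/5-1/K-8/K^2)\ge K^j/4$.

For each good ball, either one of its agents waits through the whole late part, or some match in this phase has exactly one endpoint in it. Integrate over $r\in(0,K^{-j}/2)$:

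- An agent of the first kind is counted for a total measure of at most $K^{-j}/2$. It pays at least this much in waiting during the phase.
- A match between $y$ and $y'$ is counted only when $x-r$ or $x+r$ lies between them. The points $x\pm r$ are all distinct, so it is counted for a total measure of at most $|y-y'|$.

The expected cost in the phase is therefore at least $(K^j/4)(K^{-j}/2)=1/8$. Summing over phases gives $\mathbb EJ^\pi\ge K/8$, so the ratio is at least $K/48$. Taking the largest $K$ with $K^{3K}\le\Gamma$ proves the claim. ∎

### A.2 Proof of Theorem 2(b)

**The market.** Fix an integer $L\ge3$, and put $K=L^2$, $\Lambda=L^3$ and $Z=L^K$. There are $K$ classes. Class $j$ has $L^{j-1}$ destinations and waiting cost rate $\Lambda^{-j}$. Each agent draws a uniform class and a uniform destination in that class.

Let $n_j(S)$ be the number of distinct class-$j$ destinations in $S$. The clearing cost is the monotone function
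$$F(S)=\max_jn_j(S)+\frac1L\sum_jn_j(S).$$

We draw the rate function at random:

- A *0-block* is one busy unit of time, in which each class arrives at rate $1$.
- A *$j$-block* is a sequence of independent $(j-1)$-blocks followed by a *$j$-lull* of length $\Lambda^j$. After each $(j-1)$-block, an independent coin ends the sequence with probability $1/L$.
- During lulls, each class arrives at rate $\Lambda^{-K}$.

The horizon is one $K$-block, and the peak-to-trough ratio is $L^{3L^2}$.

A geometric sum of independent geometric variables with a common mean is geometric. So the number of $i$-blocks in a $j$-block is geometric with mean $L^{j-i}$, and its second moment is at most $2L^{2(j-i)}$.

**An online policy.** Let $A$ be its expected cost, which we may assume is finite. For a $(j-1)$-block $b$, let $Y_b$ count the class-$j$ destinations that receive an arrival in $b$. Let $U_b$ be the sum of $n_j(S)$ over the groups cleared during $b$. When $b$ ends, at least $Y_b-U_b$ class-$j$ destinations have a waiting agent.

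With probability $1/L$, independently of the past, a $j$-lull follows. Each of these destinations is then either served during the lull or has an agent who waits through it at cost $1$. Since $F\ge n_j$, the policy pays at least $Y_b-U_b$ during the lull.

The number of busy units in $b$ is geometric with mean $L^{j-1}$. It is at least half its mean with probability at least $1/2$. Hence
$$\mathbb EY_b\ge\tfrac12(1-e^{-1/2})L^{j-1}\ge L^{j-1}/6.$$
The number of $(j-1)$-blocks has mean $L^{K-j+1}$ and is independent of their contents. So $\mathbb E\sum_bY_b\ge Z/6$ for each $j$.

The sum of $U_b$ over all levels and blocks is at most $L$ times the clearing cost. The lulls are disjoint, so
$$A\ge\frac1L\Big(\frac{KZ}6-LA\Big),\qquad\text{that is,}\qquad A\ge\frac{LZ}{12}.$$

**The clairvoyant.** Clear each agent who arrives in a lull immediately, at cost at most $2$. The expected total length of the lulls is at most $2\Lambda^K$. These agents therefore cost at most $4K\le4Z$ in expectation.

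For each $j$-block and each class-$j$ destination, hold the remaining agents until the end of the block's last busy unit in which that destination receives an arrival. Clear all agents due at the same time as one group. The expected cost has three parts.

- *The maximum term of $F$.* In each busy unit, it is at most the maximum of $K$ Poisson variables with mean one. By Jensen's inequality, this has expectation at most $\ln(Ke^{e-1})\le2+\ln K$. The total is at most $(2+\ln K)Z$.

- *The sum term of $F$.* Each class-$j$ destination is served at most once per $j$-block. The total is at most $L^{-1}\sum_jL^{K-j}L^{j-1}=Z$.

- *Waiting.* A class-$j$ agent waits at most the length of its $j$-block without the final lull. This length is $\sum_{i<j}\Lambda^iN_i$, where $N_i$ counts the block's $i$-blocks. By Cauchy–Schwarz, the expected class-$j$ waiting cost per $j$-block is at most
$$\Lambda^{-j}\sum_{i<j}\Lambda^i\,\mathbb E[N_0N_i]\le2L^j\sum_{i<j}(L/\Lambda)^{j-i}\le4L^{j-2}.$$
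Summing over blocks and classes gives at most $4Z$.

Thus $\mathbb EJ^{OPT}\le(11+\ln K)Z$. Some realization of the rate function therefore gives ratio $\Omega(L/\ln L)$. Taking the largest $L$ with $L^{3L^2}\le\Gamma$ proves the claim. ∎

### A.3 Proof of Theorem 3(b)

**The timeline.** Fix an integer $L\ge3$, and put $Z=3^L$, $H=L^3$ and $T=(L^2+1)Z$. Take a tree of height $L$ in which every internal node has children labeled $*,0,1,\dots,L$. Each internal node $b$ draws an independent uniform color $v(b)\in\{1,\dots,L\}$.

The root is active during $[0,Z)$. When $b$ is active during an interval, its children $*$, $0$ and $v(b)$ are active during the first, second and last thirds of that interval. Call a node *real* if it is ever active. A real node of height $j$ is active for $3^j$ time units.

**The agents.** For $1\le j\le L$, a class-$j$ attribute consists of a color $v\in\{1,\dots,L\}$, a destination $d\in\{1,\dots,3^{j-1}\}$, and a tag $\phi$. The tag is a function from the nodes of height $j$ to $\{1,\dots,H\}$.

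All class-$j$ attributes have the same base rate. During the first third of a real node $b$ of height $j$, those with $\phi(b)=1$ arrive at $L^8$ times the base rate. Every attribute thus has peak-to-trough ratio at most $L^8$.

The agents arriving at the raised rate with a given $(b,v,d)$ form a *lot*. Choose the base rates so that every lot has mean size $m$, where $m$ is large. There are $L^2Z/3$ lots. Give each agent *mass* $1/m$, and give class $j$ the waiting cost
$$w(a)=\frac1m\min\Big\{1,\frac a{L^23^j}\Big\}.$$

**The clearing cost.** A *route* consists of a root-to-leaf path $b_L,\dots,b_0$, together with a color $v_j$ and a destination $d_j$ for each $j\ge1$. It accepts a class-$j$ agent $(v,d,\phi)$ if $d=d_j$, $\phi(b_j)=1$, and one of the following holds:

- $b_{j-1}$ has label $0$ and $v=v_j$;
- $b_{j-1}$ has a label in $\{1,\dots,L\}$ other than $v$.

Let $F(S)=1$ if some route accepts all of $S$, and $F(S)=\infty$ otherwise. This cost is monotone.

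**The clairvoyant.** In each unit interval of $[0,Z)$, run the route along the active path. Take $v_j=v(b_j)$, and let $d_j$ be the position of the unit within the current third of $b_j$.

The lots of node $b$ with color $v(b)$ are cleared in its second third, and its other lots in its last third. The routes cost $Z$. The expected waiting cost of the lots is at most $(L^2Z/3)/L^2=Z/3$.

Agents outside lots cost at most their mass. Their expected total mass is at most
$$(L^2+1)\cdot\frac{L^2Z}3\cdot\frac{3H}{L^8}\le Z.$$
Hence $\mathbb EJ^{OPT}\le3Z$.

**An online policy.** Call a lot of $b$ a *key lot* if its color is $v(b)$. There are $LZ/3$ key lots. For large $m$, the law of large numbers gives an event $\mathcal E$ of probability at least $1/2$ on which:

- every key lot has mass in $[1/2,2]$;
- for every key lot of a node $b$, and every other node $b'$ of the same height, the lot's agents with $\phi(b')=1$ have mass at most $2/H$.

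A class-$j$ agent is *fresh* while its age is less than $L^23^j$. By the choice of $T$, a key agent that is not cleared while fresh costs its full mass.

On $\mathcal E$, we bound the fresh key mass cleared by one route at time $t$. At most $L^2+1$ real nodes of each height have fresh agents in their lots. Key lots of nodes off the route's path therefore contribute at most $L(L^2+1)\cdot2/H\le4$.

Call level $j$ a *hit* if the route clears a fresh agent from a key lot of $b_j$. Each hit contributes mass at most $2$. Hits are of three kinds.

1. The path leaves $b_j$ through a label in $\{1,\dots,L\}$ other than $v(b_j)$. No node below is real, so there is at most one such hit.

2. The path leaves $b_j$ through label $0$, and the last third of $b_j$ has begun. Let $j_1>j_2>\cdots$ be these levels. The node $b_{j_2}$ has ended by time $t$, so its child $0$ ended at least $3^{j_2-1}$ time units ago. A hit at a level $j<j_2$ then requires $L^23^j>3^{j_2-1}$. There are at most $3+2\log_3L$ hits of this kind.

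3. The path leaves $b_j$ through label $0$, and the last third of $b_j$ has not begun. Then $v_j$ is a correct guess of $v(b_j)$. That color is still uniform and independent of everything the policy has seen.

Let $N$ be the number of routes run, $Y$ the number of correct guesses, and $W$ the total waiting cost. Each route makes at most $L$ guesses, and each guess is correct with probability $1/L$. So $\mathbb EY\le\mathbb EN$.

On $\mathcal E$, the total key mass is at least $LZ/6$, and therefore
$$\frac{LZ}6\le W+(12+4\log_3L)N+2Y.$$
Taking expectations gives
$$\frac{LZ}{12}\le(14+4\log_3L)\,\mathbb EJ^\pi.$$
Some realization of the colors thus gives ratio $\Omega(L/\ln L)$. Taking $L=\lfloor\Gamma^{1/8}\rfloor$ proves the claim. ∎
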